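\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}

\begin{document}

\title{\textbf{A Short Proof of Uniform Consistency in Multi-Layer Null Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expected degree models serve as null models for community detection in single layer and multi-layer networks. Paul and Chen gave uniform consistency theorems for closed form estimators in three such models, assuming that the average degree is at least logarithmic. We prove their single layer and shared degree theorems together by one fourth moment calculation. It uses no Chernoff bound and requires only that the expected number of edges diverges. Replacing the fourth moment by an exponential moment gives their independent degree theorem. For that theorem, either the number of layers must be subexponential in the number of nodes or the constant in the hypothesis must depend on the accuracy. We prove both versions and show that the statement is false without such a proviso.
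\end{abstract}

\section{Introduction}

A multi-layer network records several kinds of relations on one set of nodes. Modularity methods look for communities by comparing the network with a fitted null model, so one needs to know that the null model can be estimated. \citet{pc} considered the expected degree model of \citet{cl} and two multi-layer versions of it, the independent degree (ID) and shared degree (SD) models. Their main theoretical result, stated as one theorem for each model, is that simple degree based estimators are uniformly consistent.

The single layer estimator has been studied by several authors. \citet{pw} showed that it is close to the maximum likelihood estimator in sparse graphs. \citet{ow} proved asymptotic normality of one coordinate under a power law, and \citet{fw} treated finitely many coordinates under other regularity conditions. To control all coordinates at once, the usual approach is the Chernoff--Hoeffding inequality with a union bound over the nodes \citep{pc,bcsl}. \citet{pc} apply this inequality separately to the degrees and to the number of edges, and combine the results through the continuous mapping theorem and stochastic order arguments. They do so for each of the three models, and add a further argument for the layer parameters. We know of no simpler earlier proof of their theorems.

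Our proof rests on one observation. Let $S^2$ be twice the expected number of edges. After rescaling, every numerator and denominator in the estimators comes from a sum of independent terms of size at most $1/S$, and the means of all these sums add up to $S+2$, whatever the numbers of nodes and layers. Their fourth central moments therefore add up to $O(1/S)$. Bounding a maximum by a sum of even moments is a classical device. The closest use known to us is for multinomial frequencies, whose means add up to one \citep[Theorem 1]{kp}. The comparison of a ratio with its target is an explicit form of the splitting used by \citet{ow} and \citet{pc}.

This note makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of the three theorems. A single application of Markov's inequality handles the single layer model and both sets of parameters of the SD model. The ID model takes a few more lines.
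\item The proof gives more than the original statements. It yields finite sample bounds, removes the logarithmic degree condition from two of the theorems, and extends to networks without self-loops, for which \citet{pc} give no consistency result.
\end{itemize}

Section 2 defines the models and states the theorems, and Section 3 discusses the method and its limits. All proofs are in the Appendix. Sections 4.1 and 4.2 contain the complete proof of the three theorems, and the later sections are complements.

\section{Multi-layer null models: estimation and consistency}

Consider an undirected network with $N$ nodes and $M$ layers, and let $A^{(m)}$ be the symmetric adjacency matrix of layer $m$. The entries $A^{(m)}_{ij}$, for $i\le j$ and $1\le m\le M$, are independent Bernoulli variables with means $P^{(m)}_{ij}$. Following \citet{pc}, we allow self-loops and write
\[
k_i^{(m)}=\sum_j A_{ij}^{(m)},\qquad 2L^{(m)}=\sum_i k_i^{(m)},\qquad L=\sum_m L^{(m)}.
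\]
The expectations of $L^{(m)}$ and $L$ are $\mathcal L^{(m)}$ and $\mathcal L$. The parameters and $M$ may depend on $N$, limits are taken as $N\to\infty$, and we set $0/0=0$. Throughout, $0<\epsilon\le 1$. The theorems are numbered as in \citet{pc}.

\subsection{Estimation in single layer networks}

When $M=1$ we drop the superscript. The expected degree model and its estimator are
\begin{equation}
P_{ij}=\theta_i\theta_j,\quad \theta_i\in[0,1],\qquad\qquad \hat\theta_i=\frac{k_i}{\sqrt{2L}}.
\label{single}
\end{equation}

\begin{thm}
Under model \eqref{single} with $\mathcal L\ge 2$,
\[
P\Big(\max_i|\hat\theta_i-\theta_i|>\epsilon\Big)\le \frac{648}{\epsilon^4\sqrt{2\mathcal L}}.
\]
Hence $\max_i|\hat\theta_i-\theta_i|\overset{p}{\to}0$ whenever $\mathcal L\to\infty$.
\end{thm}

Theorem 1 of \citet{pc} assumes $2\mathcal L/N\ge C\log N$ for a large constant $C$. This implies $\mathcal L\to\infty$ for every $C>0$.

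\subsection{Estimation in the ID and SD models}

The ID model gives each layer its own degree parameters:
\begin{equation}
P^{(m)}_{ij}=\theta^{(m)}_i\theta^{(m)}_j,\quad \theta_i^{(m)}\in[0,1],\qquad\qquad
\hat\theta^{(m)}_i=\frac{k^{(m)}_i}{\sqrt{2L^{(m)}}}.
\label{ID}
\end{equation}
The SD model has common degree parameters $\theta_i\in[0,1]$ and layer parameters $\beta_m\ge0$ with $\sum_m\beta_m=1$:
\begin{equation}
P^{(m)}_{ij}=\theta_i\theta_j\beta_m,\qquad\qquad
\hat\theta_i=\frac{\sum_m k_i^{(m)}}{\sqrt{2L}},\qquad \hat\beta_m=\frac{L^{(m)}}{L}.
\label{SD}
\end{equation}
The bound $\theta_i\le1$ is also assumed in the proof of \citet{pc}. It is not automatic in the SD model, and Section 4.4 shows how to do without it.

\begin{thm}
Under model \eqref{ID} with $\mathcal L'=\min_m\mathcal L^{(m)}\ge2$,
\begin{equation}
P\Big(\max_{i,m}|\hat\theta^{(m)}_i-\theta^{(m)}_i|>\epsilon\Big)\le 4MN\exp\Big(-\frac{\epsilon^2\sqrt{2\mathcal L'}}{36}\Big).
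\label{IDbound}
\end{equation}
Suppose further that $\mathcal L'\ge CN\log(MN)$ for a constant $C>0$.
\begin{itemize}
\item[(a)] If $\log M=o(N)$, then $\max_{i,m}|\hat\theta^{(m)}_i-\theta^{(m)}_i|\overset{p}{\to}0$, whatever the value of $C$.
\item[(b)] If $C>18/\epsilon^2$, then the probability in \eqref{IDbound} tends to zero, whatever the growth of $M$.
\end{itemize}
\end{thm}

\begin{thm}
Under model \eqref{SD} with $\mathcal L\ge2$,
\[
P\Big(\max_i|\hat\theta_i-\theta_i|>\epsilon\ \text{ or }\ \max_m|\hat\beta_m-\beta_m|>\epsilon\Big)\le \frac{648}{\epsilon^4\sqrt{2\mathcal L}}.
\]
Hence both maxima tend to zero in probability whenever $\mathcal L\to\infty$, with no restriction on $M$.
\end{thm}

Theorem 3 of \citet{pc} assumes $\mathcal L/M\ge CN\log N$, which again implies $\mathcal L\to\infty$.

The two parts of Theorem 2 need a comment. \citet{pc} assume $\mathcal L'\ge CN\log(MN)$ for a sufficiently large $C$ and do not specify how $M$ may grow. Their proof uses the bound $2(MN)^{1-4C\epsilon^2}$, so their $C$ depends on $\epsilon$. Part (b) is the statement that this argument establishes. Part (a) gives convergence in probability with one fixed $C$. The two parts cannot be merged: Section 4.3 shows that for every fixed $C$, consistency can fail when there are exponentially many layers.

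\section{Discussions, Limitations, and Conclusions}

The Chernoff--Hoeffding bound charges every node the same error probability, however small its expected degree. Adding these charges gives a factor $N$, which the logarithmic degree condition has to offset. The fourth moment charges each node in proportion to $\theta_i$ and each layer in proportion to $\beta_m$, so neither $N$ nor $M$ appears. Second moments are not enough for this argument, since they bound the expected squared maximum deviation only by $(S+2)/S$.

For fixed $M$, consistency in the ID model already follows by applying Theorem 1 to each layer. The exponential moment and the union bound in Section 4.2 serve only to let $M$ grow quickly.

\subsection*{Limitations}
Like the theorems of \citet{pc}, ours concern absolute errors. They do not give relative accuracy for small parameters. We have also not optimized constants or rates. For example, \eqref{IDbound} with $M=1$ is much sharper than Theorem 1 in large dense networks.

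\section{Appendix}

\subsection{Proof of Theorems 1 and 3}

\begin{proof}
Theorem 1 is the case $M=1$ of Theorem 3, so consider the SD model. Put $S=\sum_i\theta_i=\sqrt{2\mathcal L}\ge2$ and define the statistics
\begin{equation}
x_i=\frac{\sum_m k_i^{(m)}}{S},\qquad y_m=\frac{2L^{(m)}}{S^2},\qquad z=\frac{2L}{S^2}.
\label{stats}
\end{equation}
Their means are $\theta_i$, $\beta_m$ and $1$. These lie in $[0,1]$ and add up to $S+2$. Let $\Delta$ be the largest absolute deviation of any of these statistics from its mean.

We have $\hat\theta_i=x_i/\sqrt z$ and $\hat\beta_m=y_m/z$. Thus each estimator has the form $X/r$, where $X$ is one of the statistics, its mean $w$ is the parameter being estimated, and $|r-1|\le|z-1|\le\Delta$. If $\Delta\le\epsilon/3$, then
\begin{equation}
\Big|\frac Xr-w\Big|\le\frac{|X-w|+w|1-r|}{r}\le\frac{2\Delta}{1-\Delta}\le\epsilon .
\label{ratio}
\end{equation}
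It therefore suffices to bound $P(\Delta>\epsilon/3)$.

Let $X$ be any statistic in \eqref{stats}, with mean $w$. Each edge indicator $A_{ij}^{(m)}$, $i\le j$, enters $X$ with a coefficient between $0$ and $\max(1/S,2/S^2)=1/S$. So $X$ is a sum of independent variables $\xi_e\in[0,1/S]$, and $\operatorname{Var}\xi_e\le E\xi_e^2\le E\xi_e/S$. With $\eta_e=\xi_e-E\xi_e$ this gives
\begin{equation}
X-w=\sum_e\eta_e,\qquad |\eta_e|\le\frac1S,\qquad \sum_eE\eta_e^2\le\frac wS .
\label{eta}
\end{equation}
Since the $\eta_e$ are independent and centered,
\begin{equation}
E(X-w)^4=\sum_eE\eta_e^4+3\sum_{e\ne f}E\eta_e^2\,E\eta_f^2\le\frac{w}{S^3}+\frac{3w^2}{S^2}\le\frac{4w}{S^2}.
\label{fourth}
\end{equation}
Summing over all the statistics gives $E\Delta^4\le4(S+2)/S^2\le8/S$. By Markov's inequality,
\[
P(\Delta>\epsilon/3)\le\frac{81}{\epsilon^4}\cdot\frac8S=\frac{648}{\epsilon^4S}. \qedhere
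\]
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Layer $m$ is a single layer model with $S=\sqrt{2\mathcal L^{(m)}}\ge\sqrt{2\mathcal L'}$. Hence \eqref{ratio} and \eqref{eta} apply to its statistics $x_1,\ldots,x_N,z$. We replace \eqref{fourth} by the standard Bernstein--Chernoff calculation. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have for $|\lambda|\le S$
\[
Ee^{\lambda(X-w)}\le\prod_e(1+\lambda^2E\eta_e^2)\le e^{\lambda^2/S}.
\]
Markov's inequality with $\lambda=\pm\epsilon S/6$ gives $P(|X-w|>\epsilon/3)\le2e^{-\epsilon^2S/36}$. Summing over the $M(N+1)\le2MN$ statistics proves \eqref{IDbound}.

For (a), note that $\sqrt{2\mathcal L'}/\log(MN)\ge\sqrt{2CN/\log(MN)}\to\infty$. For (b), $\sqrt{2\mathcal L'}\le N$ implies $\sqrt{2\mathcal L'}\ge2\mathcal L'/N\ge2C\log(MN)$. The bound \eqref{IDbound} is then at most $4(MN)^{1-C\epsilon^2/18}\to0$.
\end{proof}

\subsection{Exponentially many layers in the ID model}

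We show that the condition $\log M=o(N)$ cannot be dropped from Theorem 2(a), however large $C$ is. Fix $C>0$ and $0<\delta<\min\{1/2,1/(16C)\}$. Take $M=\lceil e^{2\delta N}\rceil$, and in every layer let $\theta_1^{(m)}=\delta$ and $\theta_i^{(m)}=1/2$ for $i\ge2$. Then
\[
\mathcal L'\ge\frac{(N-1)^2}{8},\qquad CN\log(MN)=(2C\delta+o(1))N^2,
\]
so $\mathcal L'\ge CN\log(MN)$ for large $N$.

Node 1 has degree zero in a given layer with probability at least $(1-\delta/2)^N\ge e^{-\delta N}$. The layers are independent, so the probability that this happens in none of them is at most $\exp(-Me^{-\delta N})\to0$. In a layer where it does happen, $\hat\theta_1^{(m)}=0$. Therefore
\[
P\Big(\max_{i,m}|\hat\theta_i^{(m)}-\theta_i^{(m)}|\ge\delta\Big)\to1 .
\]
Since $\delta$ can be arbitrarily small, no condition of the form $\log M\le cN$ with $c>0$ suffices either.

\subsection{Shared degree parameters larger than one}

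Suppose that in the SD model we require only $\theta_i\ge0$ and $\theta_i\theta_j\beta_m\le1$ for all $i,j,m$. We show that consistency still holds under the original hypothesis $\mathcal L/M\ge CN\log N$.

Let $b=\max(1,\theta_1,\ldots,\theta_N)$. Summing $\theta_i^2\beta_m\le1$ over $m$ gives $b\le\sqrt M$. Hence $S/b\ge\sqrt{2\mathcal L/M}\to\infty$, and we may assume $S\ge2b$. In the definition of $\Delta$, use the statistic $bz$ in place of $z$. Its coefficients are at most $2b/S^2\le1/S$, so \eqref{eta} still holds. So does \eqref{ratio}, because now $w\le b$ and $|r-1|\le\Delta/b$. The last bound in \eqref{fourth} becomes $4bw/S^2$, and the means add up to $S+1+b\le2S$. Thus $E\Delta^4\le8b/S\to0$.

\subsection{Consistency without self-loops}

Return to degree parameters in $[0,1]$, set $A_{ii}^{(m)}=0$, and keep the same estimators. Keep also $S=\sum_i\theta_i$, taken layer by layer in the ID model. Now $S\ge\sqrt{2\mathcal L}$, or $S\ge\sqrt{2\mathcal L'}$ in the ID model.

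The means of $x_i$, $y_m$ and $z$ decrease by $\theta_i^2/S$, $\beta_m\sum_j\theta_j^2/S^2$ and $\sum_j\theta_j^2/S^2$ respectively, and each of these is at most $1/S$. The bounds on $\Delta$ remain valid, since they used only upper bounds on the means. Inequality \eqref{ratio} holds with $w$ the true parameter and $\Delta+1/S$ in place of $\Delta$. So all errors are at most $\epsilon$ when $\Delta\le\epsilon/6$ and $S\ge6/\epsilon$.

It follows that once $\mathcal L$, or $\mathcal L'$ in the ID model, is at least $18/\epsilon^2$, the three probability bounds hold with $\epsilon/2$ in place of $\epsilon$ on their right hand sides. All the limit statements in Theorems 1--3 carry over, with $C>72/\epsilon^2$ in Theorem 2(b).

\end{document}
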